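# CONTINUOUS PROGRAMMING WITH ARBITRARY NORMS: A SHORT PROOF OF CORRECTED FRITZ JOHN CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fritz John theorem of Chandra, Craven and Husain, for cone constrained variational problems containing arbitrary norms, is shown to be false as printed, and a short proof is given of a corrected form. The corrected necessary conditions need no additional hypothesis, but the constraint multiplier is a measure and the norm multipliers are Borel functions. The proof moves all the norms into one convex cone, which is then separated from an affine subspace. For convex problems the conditions, with cost multiplier one and one further pointwise inequality, are sufficient. Piecewise smooth multipliers are recovered under rank and smoothness assumptions, and strong duality under convexity and Slater's condition.

2020 *Mathematics subject classification*: 49K21, 90C48, 90C46.

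## 1. Introduction

Mond and Hanson [10] developed a duality theory for variational problems with smooth inequality constraints. Chandra, Craven and Husain [3] allowed a cone constraint, and arbitrary norms of linear functions in both objective and constraint. Fractional problems containing norms were studied further by Zalmai [12]. The main result of [3], its Theorem 1, asserts that a local minimum has piecewise smooth Fritz John multipliers, and that such multipliers, when normal, characterize a minimum of a convex problem.

That statement cannot be proved in its printed form, since both halves of it are false. Section 6 shows that a norm multiplier may have infinitely many jumps, that the constraint multiplier may be a singular measure, and that sufficiency may fail for a cone not containing the nonnegative orthant. Theorem 1 below makes the corresponding corrections. It keeps the general cone, the arbitrary norms and the nonconvex data, and assumes no constraint qualification. It also contains the printed sufficiency statement whenever the cone contains the orthant. Theorem 2 gives additional assumptions under which the printed necessary conditions hold exactly.

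The argument in [3] combines the multiplier rule of Craven and Mond [6] for quasidifferentiable programs, Clarke's calculus of generalized gradients [4], and his theorem on generalized gradients of integral functionals [5]. None of these is used here. Once the norms are placed in the definition of a cone, the map to be linearized is smooth, and one separating functional supplies every multiplier. Apart from a finite dimensional lemma, proved below, the tools are the separation theorem and the theorems of Riesz, Radon–Nikodym and Fubini.

The ingredients are known. Linearization followed by separation, with measures as multipliers, is due to Dubovitskii and Milyutin [8]; see also Luenberger [9, Chapter 9]. Replacing a norm by its epigraph is standard in conic programming [2], and dual arcs of bounded variation appear in Rockafellar [11]. The closest recent multiplier rule is that of Dmitruk and Osmolovskii [7], who follow Milyutin and treat one smooth nonregular mixed constraint by approximate separation. Becerril and Cortez [1] work instead with finitely additive multipliers. Those papers allow measurable controls. Their machinery is unnecessary here because the trajectories of [3] are piecewise smooth.

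## 2. Notation and statement of the problems

Let $I=[a,b]$. Let $X$ be the space of continuous, piecewise $C^1$ functions $x\colon I\to\mathbf R^n$, with norm $\|x\|_\infty+\|\dot x\|_\infty$. The functions $f(t,x,\dot x)\in\mathbf R$ and $g(t,x,\dot x)\in\mathbf R^m$ are $C^1$, and subscripts 1 and 2 on them denote derivatives in $x$ and $\dot x$. The matrices $P(t)$ and $Q_1(t),\dots,Q_m(t)$ have $n$ columns and are continuous in $t$. The norms $\|\cdot\|_A$ and $\|\cdot\|_{B(j)}$ are arbitrary, a star marks a dual norm, and $|\cdot|$ is Euclidean. Let $S\subset\mathbf R^m$ be a convex cone with nonempty interior, closure $\bar S$ and dual cone $S^*$. Write $N(t,\xi)$ for the vector with components $\|Q_j(t)\xi\|_{B(j)}$.

The primal problem (P) is

$$\text{Minimize}\quad \Phi(x)=\int_I\big[f(t,x,\dot x)+\|Px\|_A\big]\,dt \tag{1}$$

$$\text{subject to}\quad x(a)=\alpha,\quad x(b)=\beta,\quad G(x)(t):=g(t,x,\dot x)+N(t,x)\in-S, \tag{2}$$

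where the inclusion is required away from the corners of $x$. The following is assumed throughout.

**(C)** For each $t\in I$ and $\lambda\in S^*$, the function $\lambda^TN(t,\cdot)$ is convex.

This is automatic if $S\supset\mathbf R^m_+$. In general it follows from the standing hypothesis of [3], that $G$ is an $S^*$-nearly convex function of $x\in X$. The only feature of that hypothesis needed is that the directional derivatives of $\lambda^TG(\cdot)(t)$ are convex in the direction. Indeed, for $a<t<b$ take a smooth $x$ with $x(t)=0$, and the direction $\varphi\xi$, where $\varphi$ is a cutoff function equal to 1 near $t$. The directional derivative is $\lambda^Tg_1\xi+\lambda^TN(t,\xi)$. This gives (C) at $t$, and continuity gives it at $a$ and $b$.

Fix $x_0\in X$. When arguments are omitted, $f$, $g$ and their derivatives are evaluated along $x_0$. Given functions $w_1,\dots,w_m$, let $W$ be the matrix with rows $w_j^TQ_j$. With misprinted transposes adjusted, the conditions of [3] are

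$$\tau(f_1+z^TP)+\lambda^T(g_1+W)=D\big[\tau f_2+\lambda^Tg_2\big], \tag{3}$$

$$\lambda^T(g+Wx_0)=0, \tag{4}$$

$$\|z\|_A^*\le1,\qquad z^TPx_0=\|Px_0\|_A, \tag{5}$$

$$\|w_j\|_{B(j)}^*\le1,\qquad w_j^TQ_jx_0=\|Q_jx_0\|_{B(j)}\qquad(j=1,\dots,m). \tag{6}$$

Here $y=Du$ means that $u$ is an indefinite integral of $y$. One further condition will be obtained:

$$\lambda(t)^TW(t)\xi\le\lambda(t)^TN(t,\xi)\qquad(\xi\in\mathbf R^n). \tag{7}$$

If $S\supset\mathbf R^m_+$, then $\lambda\in S^*$ has nonnegative components, and (7) follows from (6).

Choose any finite partition of $I$ that includes the corners of $x_0$. Let $\hat I$ be the disjoint union of its closed subintervals, in their natural order, so that each interior partition point is counted twice. Then $\hat I$ is compact and $\dot x_0$ is continuous on it. If $x_0$ is feasible, then $G(x_0)(t)\in-\bar S$ on all of $\hat I$. Unmarked integrals are over $\hat I$.

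A *system of multipliers* consists of a number $\tau\ge0$, a finite positive Borel measure $\mu$ on $\hat I$, and bounded Borel functions $\lambda\colon\hat I\to S^*$, $z$, $w_1,\dots,w_m$. It defines two measures whose values are row vectors:

$$dM=\tau(f_1+z^TP)\,dt+\lambda^T(g_1+W)\,d\mu,\qquad dL=\tau f_2\,dt+\lambda^Tg_2\,d\mu. \tag{8}$$

The Euler equation for the system is

$$dL=\pi\,dt,\qquad\text{where }\pi(t)=c+M(\{s\in\hat I:s\le t\})\text{ for some constant }c. \tag{9}$$

When $d\mu=dt$, this is (3), with functions identified if they agree almost everywhere.

The dual problem (D) is to maximize
$$\Psi=\Phi(u)+\int\lambda^TG(u)\,d\mu$$
over $u\in X$ with $u(a)=\alpha$, $u(b)=\beta$, and over systems of multipliers with $\tau=1$ that satisfy (5), (6), (7) and (9) with $u$ in place of $x_0$.

## 3. Necessary conditions and sufficient conditions for optimality

**THEOREM 1 (Fritz John conditions).** *Assume* (C). *If $x_0$ is a local minimum of* (P), *then there is a system of multipliers, with $\tau+\int|\lambda|\,d\mu>0$, for which* (9) *holds and* (4)–(7) *hold at every point of $\hat I$.*

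*Conversely, suppose that $x_0$ is feasible and that* (4)–(7) *and* (9) *hold with $\tau=1$. If, for each $t$, the function $f$ is convex and $g+N$ is $S$-convex in $(x,\dot x)$, then $x_0$ minimizes* (P).

The following lemma puts the multipliers in the required form.

**LEMMA.** *Let $\lambda\colon\hat I\to\mathbf R^m$ and $\eta\colon\hat I\to\mathbf R^n$ be Borel functions. Suppose that $\eta(t)^T\xi\le\lambda(t)^TN(t,\xi)$ for all $t$ and $\xi$, with equality at $\xi=x_0(t)$. Then $\eta^T=\lambda^TW$ for some Borel functions $w_j$ satisfying* (6).

**PROOF.** Let $U$ be the product of the dual unit balls, and fix $t$ and $\xi$. For $\varepsilon>0$ choose $w^\varepsilon\in U$ satisfying (6) with $x_0+\varepsilon\xi$ in place of $x_0$. Along some sequence $\varepsilon\downarrow0$, the $w^\varepsilon$ converge to a $w$ satisfying (6). Componentwise,
$$W\xi\le\varepsilon^{-1}\big[N(t,x_0+\varepsilon\xi)-N(t,x_0)\big]\le W^\varepsilon\xi .$$
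So the middle term tends to $W\xi$, and the hypothesis gives $\eta^T\xi\le\lambda^TW\xi$. Thus no $\xi$ strictly separates $\eta^T$ from the compact convex set $\{\lambda^TW:w\text{ satisfies (6)}\}$, and $\eta^T$ lies in this set.

It follows that the nonnegative convex function
$$e(w)=|\eta^T-\lambda^TW|^2+\sum_j\big(\|Q_jx_0\|_{B(j)}-w_j^TQ_jx_0\big)$$
has a zero in $U$. Let $w(t)$ be its unique zero of least Euclidean norm. Tikhonov regularization shows that this choice is Borel. The unique minimizer $w^{(k)}$ of $ke(w)+|w|^2$ on the compact set $U$ depends continuously on $(t,\lambda,\eta)$. Since $ke(w^{(k)})+|w^{(k)}|^2\le|w(t)|^2$, it tends to $w(t)$ as $k\to\infty$. ∎

**PROOF OF THEOREM 1.** *Separation.* In the space $\mathbf R\times C(\hat I,\mathbf R^n)\times C(\hat I,\mathbf R^m)\times C(\hat I,\mathbf R^n)$, put
$$K=\Big\{(r,u,y,\tilde u):\ r+\int\|Pu\|_A\,dt<0,\quad y(t)+N(t,\tilde u(t))\in-\operatorname{int}S\ \text{ on }\hat I\Big\}.$$
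This is a nonempty cone, and it is open because $\hat I$ is compact. It is convex because (C) gives $N(t,\xi)+N(t,\xi')-N(t,\xi+\xi')\in\bar S$, while $\bar S+\operatorname{int}S\subset\operatorname{int}S$. Its closure $\bar K$ contains every point satisfying the same conditions with $\le$ and $\bar S$: add a small positive multiple of $(-1,0,-s_0,0)$, where $s_0\in\operatorname{int}S$.

Let $V$ consist of the $v\in X$ that are $C^1$ on each piece of $\hat I$ and vanish at $a$ and $b$. For $v\in V$ and $x=x_0+v$, define
$$H(v)=\Big(\int f(t,x,\dot x)\,dt-\Phi(x_0),\ \ x,\ \ g(\cdot,x,\dot x),\ \ x\Big).$$
This map is differentiable at 0, with derivative
$$H'v=\Big(\int(f_1v+f_2\dot v)\,dt,\ \ v,\ \ g_1v+g_2\dot v,\ \ v\Big).$$
We have $H(0)\in\bar K$. Also $H(v)\in K$ implies that $x_0+v$ is feasible and has smaller cost than $x_0$. If $H(0)+H'v$ belonged to $K$, then for small $\varepsilon>0$
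$$H(\varepsilon v)=(1-\varepsilon)H(0)+\varepsilon\big[H(0)+H'v+o(1)\big]\in K,$$
contrary to local minimality. So the affine subspace $H(0)+H'V$ misses $K$. There is therefore a continuous linear functional $\Lambda\ne0$ which is nonpositive on $K$ and nonnegative on that subspace. Hence
$$\Lambda\le0\ \text{ on }\bar K,\qquad \Lambda H(0)=0,\qquad \Lambda H'v=0\quad(v\in V). \tag{10}$$

*The pointwise conditions.* By the Riesz and Radon–Nikodym theorems,
$$\Lambda(r,u,y,\tilde u)=\tau r+\int(\zeta^Tu+\lambda^Ty+\eta^T\tilde u)\,d\mu,\qquad dt=\theta\,d\mu,$$
with bounded Borel densities. (Take for $\mu$ the sum of Lebesgue measure and the total variations of the representing measures.)

For continuous $\varphi\ge0$, $s\in S$ and $\xi\in\mathbf R^n$, the cone $\bar K$ contains
$$(-1,0,0,0),\quad(0,0,-\varphi s,0),\quad\Big(-\int\varphi\|P\xi\|_A\,dt,\ \varphi\xi,\ 0,\ 0\Big),\quad\big(0,0,-\varphi N(\cdot,\xi),\varphi\xi\big).$$
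Applying $\Lambda$ to these gives, respectively,
$$\tau\ge0,\qquad\lambda\in S^*,\qquad\zeta^T\xi\le\tau\theta\|P\xi\|_A,\qquad\eta^T\xi\le\lambda^TN(t,\xi). \tag{11}$$
It suffices to use countable dense sets of $s$ and $\xi$, so (11) holds for all $\xi$ outside a single $\mu$-null set. Next,
$$0=\Lambda H(0)=\int\Big\{\big[\zeta^Tx_0-\tau\theta\|Px_0\|_A\big]+\big[\eta^Tx_0-\lambda^TN(t,x_0)\big]+\lambda^TG(x_0)\Big\}\,d\mu .$$
The three terms are nonpositive, so each vanishes $\mu$-almost everywhere. Set $\theta,\zeta,\lambda,\eta$ equal to zero on the exceptional null set. All these relations then hold everywhere.

The lemma now gives $\eta^T=\lambda^TW$ with (6). Applied to the single norm $\|P\xi\|_A$, with coefficient $\tau\theta$, it gives $\zeta^T=\tau\theta z^TP$ with (5). Then (7) is part of (11), and (4) is the relation $\lambda^TG(x_0)=0$. If $\tau$ and $\int|\lambda|\,d\mu$ were both zero, these formulas would give $\Lambda=0$.

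*The Euler equation.* The last part of (10) now reads $\int dM\,v+\int dL\,\dot v=0$ for $v\in V$. We finish by the argument of du Bois-Reymond. Put $\pi_0(t)=M(\{s\le t\})$. Any $v\in X$ with $v(b)=0$ satisfies $v(s)=-\int_{t\ge s}\dot v\,dt$, so Fubini's theorem gives
$$\int dM\,v=-\int\pi_0\dot v\,dt. \tag{12}$$
Thus the measure $dL-\pi_0\,dt$ annihilates $\dot v$ for every $v\in V$. These $\dot v$ are exactly the continuous functions on $\hat I$ with integral zero. Hence $dL-\pi_0\,dt=c\,dt$ for a constant $c$, which is (9).

*Sufficiency.* Let $x$ be feasible and put $v=x-x_0$. At corners of $x$ interior to a piece of $\hat I$, use right derivatives, so that $G(x)\in-\bar S$ everywhere. Convexity of $f$ and (5) give
$$\Phi(x)-\Phi(x_0)\ge\int\big[(f_1+z^TP)v+f_2\dot v\big]\,dt .$$
For fixed $t$, by (7), the convex function $\varepsilon\mapsto\lambda^TG(x_0+\varepsilon v)(t)$ lies above the differentiable function
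$$\varepsilon\mapsto\lambda^T\big[g(t,x_0+\varepsilon v,\dot x_0+\varepsilon\dot v)+W(x_0+\varepsilon v)\big].$$
By (6) they agree at $\varepsilon=0$. Therefore $\lambda^T[G(x)-G(x_0)]\ge\lambda^T[(g_1+W)v+g_2\dot v]$. Combining the two estimates, and using (9) and (12),
$$\tau\big[\Phi(x)-\Phi(x_0)\big]+\int\lambda^T\big[G(x)-G(x_0)\big]\,d\mu\ \ge\ \int dM\,v+\int dL\,\dot v=c\int\dot v\,dt=0. \tag{13}$$
Here $\lambda^TG(x)\le0$, and $\lambda^TG(x_0)=0$ by (4) and (6). With $\tau=1$ this gives $\Phi(x)\ge\Phi(x_0)$. ∎

## 4. Regularity of the multipliers

In [3], piecewise smoothness is inferred by regarding (3) and (4) as a linear differential system for $\lambda$. However, the leading coefficient $g_2$ may be singular, and $z$ and the $w_j$ are only known to be measurable. The assumptions below remove these obstacles. Part (i) is a cone version of the known fact that regular mixed constraints have integrable multipliers; see [7, Section 1] and [1, Lemma 2.9].

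Put $\Gamma(t)=\{\lambda\in S^*:\lambda^TG(x_0)(t)=0\}$.

**THEOREM 2 (Regularity).** *Assume* (C), *and let $x_0$ be a local minimum of* (P).

(i) *Suppose that $\lambda^Tg_2(t)\ne0$ whenever $t\in\hat I$ and $0\ne\lambda\in\Gamma(t)$. Then the multipliers of Theorem 1 may be taken with $d\mu=dt$.*

(ii) *Suppose in addition that, on each piece $J$ of $\hat I$:*

* *$f_2$ and $g_2$, evaluated along $x_0$, are $C^1$ in $t$;*
* *some subspace $E\subset\mathbf R^m$ contains $\Gamma(t)$ for all $t$ interior to the interval $J$, and $\lambda\mapsto\lambda^Tg_2(t)$ is injective on $E$ for all $t\in J$;*
* *each matrix $Q$ among $P,Q_1,\dots,Q_m$ either vanishes on $J$, or is $C^1$ with its associated norm of class $C^2$ near $\{Q(t)x_0(t):t\in J\}$.*

*Then* (3)–(7) *hold everywhere on $\hat I$ with piecewise $C^1$ functions $\lambda,z,w_j$, and with $\tau$ and $\lambda$ not both zero.*

**PROOF.** (i) By compactness there is a constant $C$ with $|\lambda|\le C|\lambda^Tg_2(t)|$ for all $t\in\hat I$ and $\lambda\in\Gamma(t)$. By (4) and (6), $\lambda(t)\in\Gamma(t)$. So (9) gives
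$$|\lambda|\,d\mu\le C|\lambda^Tg_2|\,d\mu=C|\pi-\tau f_2|\,dt .$$
Hence $|\lambda|\,d\mu=h\,dt$ for a bounded Borel function $h\ge0$. Replace $d\mu$ by $dt$, and $\lambda$ by $h\lambda/|\lambda|$ (zero where $\lambda=0$). This preserves the measure $\lambda\,d\mu$ and the pointwise conditions.

(ii) On $J$, each of $z,w_j$ either may be taken to be zero, or is forced by (5) or (6) to be the gradient of its norm at $Px_0$ or $Q_jx_0$. In both cases it is $C^1$. Injectivity provides a $C^1$ matrix $R(t)$ with $\lambda^Tg_2R=\lambda^T$ for all $\lambda\in E$. By (i) and (9),
$$\lambda^T=(\pi-\tau f_2)R\quad\text{almost everywhere on }J.$$
Since $\pi$ is Lipschitz, the right side is continuous; redefine $\lambda^T$ to equal it. Then $M$ has a continuous density on $J$, so $\pi$ is $C^1$, and hence so is $\lambda$. The inclusion $\lambda\in S^*$ and the other conditions hold almost everywhere on $J$, and so everywhere by continuity. ∎

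## 5. Duality

**THEOREM 3 (Duality).** *Assume* (C), *and for each $t$ let $f$ be convex and $g+N$ be $S$-convex in $(x,\dot x)$. Then $\Phi(x)\ge\Psi$ for all feasible points of* (P) *and* (D).

*Suppose also that some feasible $\hat x$ has $G(\hat x)(t)\in-\operatorname{int}S$ for all $t$, including both one-sided values at corners. If $x_0$ minimizes* (P), *then* (D) *attains its maximum with $u=x_0$, and the maximum equals $\Phi(x_0)$.*

**PROOF.** The derivation of (13) used neither (4), nor the feasibility of $x_0$, nor the value of $\tau\ge0$. Apply it with $u$ in place of $x_0$ and with $\tau=1$. Since $\lambda^TG(x)\le0$, it gives $\Phi(x)\ge\Psi$.

Now take the multipliers of Theorem 1 at $x_0$. If $\tau=0$, then (13) gives $\int\lambda^TG(\hat x)\,d\mu\ge0$. This is impossible, since $\int|\lambda|\,d\mu>0$ and $\lambda^TG(\hat x)<0$ wherever $\lambda\ne0$. So $\tau$ and $\lambda$ may be scaled to make $\tau=1$. The resulting point is feasible for (D), and $\Psi=\Phi(x_0)$ by (4) and (6). ∎

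## 6. Certain counterexamples

In these examples $n=1$, every norm is the absolute value, $f$ is convex and $G$ is $S$-convex. The hypotheses of [3, Theorem 1] are therefore satisfied.

**Example 1** (*the function $z$ need not be piecewise continuous*). Take $I=[0,1]$, $\alpha=\beta=1$, $m=1$, $S=\mathbf R_+$, $g=-1$ and $Q_1=0$. Let
$$P(t)=t^3\sin^3(1/t),\quad P(0)=0,\qquad f=-|P(t)|\,x .$$
Both $P$ and $|P|$ are $C^1$. Since $\Phi(x)=\int_I|P|(|x|-x)\,dt\ge0$, the function $x_0=1$ is a minimizer. Condition (5) forces $z(t)=\operatorname{sgn}\sin(1/t)$ wherever $P(t)\ne0$. So $z$ has infinitely many discontinuities, whatever $\tau$ and $\lambda$ may be.

**Example 2** (*the measure cannot be replaced by a function*). Take $I=[-1,2]$. Let $\kappa$ be the Cantor function, extended by 0 on the left and by 1 on the right. Put $x_0(t)=-\int_0^t\kappa(s)\,ds$, $\alpha=x_0(-1)$ and $\beta=x_0(2)$. Take $m=1$, $S=\mathbf R_+$, $P=Q_1=0$, and the $C^1$ functions
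$$f=\tfrac12\dot x^2,\qquad g=x_0(t)-\operatorname{dist}(t,[0,1])^2-x .$$
If $x=x_0+v$ is feasible, then $v\ge0$ on $[0,1]$, and so
$$\Phi(x)-\Phi(x_0)\ge-\int_I\kappa\dot v\,dt=\int_I v\,d\kappa\ge0 .$$
Thus $x_0$ is a minimizer. Slater's condition holds with $v=(t+1)(2-t)$.

Equation (3) says that $\tau\kappa$ is an indefinite integral of $\lambda$. Since $\kappa$ is not absolutely continuous, this forces $\tau=0$ and then $\lambda=0$ almost everywhere. So there are no nontrivial multipliers even with $\lambda$ merely integrable. Theorem 1 holds with $\tau=1$, $d\mu=d\kappa$, and $\lambda$ the indicator function of $[0,1]$.

**Example 3** (*sufficiency fails without* (7)). Take $I=[0,1]$, $\alpha=\beta=0$, $m=2$ and
$$f=x,\qquad P=0,\qquad g=0,\qquad Q_1=Q_2=1,\qquad S=\{s:s_1\ge s_2\}.$$
Then $G(x)=(|x|,|x|)^T$ lies in the subspace $S\cap(-S)$. So $G$ is $S$-convex, the cone constraint always holds, and $\Phi$ is unbounded below. Nevertheless (3)–(6) hold at $x_0=0$ with
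$$\tau=1,\qquad\lambda=(1,-1)^T,\qquad z=0,\qquad w_1=-1,\qquad w_2=0 .$$
Condition (7) excludes these multipliers, since it would require $-\xi\le0$ for all $\xi$.

## References

[1] J. A. Becerril and K. L. Cortez, 'Nondegeneracy conditions for control problems with nonregular mixed constraints', arXiv:2608.13834 (2026).

[2] A. Ben-Tal and A. Nemirovski, *Lectures on modern convex optimization*, SIAM, Philadelphia, 2001.

[3] S. Chandra, B. D. Craven and I. Husain, 'Continuous programming containing arbitrary norms', *J. Austral. Math. Soc. (Ser. A)* **39** (1985), 28–38.

[4] F. H. Clarke, 'A new approach to Lagrange multipliers', *Math. Oper. Res.* **1** (1976), 165–174.

[5] F. H. Clarke, 'Generalized gradients of Lipschitz functionals', *Advances in Math.* **40** (1981), 52–67.

[6] B. D. Craven and B. Mond, 'Lagrangian conditions for quasi-differentiable optimization', in *Survey of mathematical programming*, vol. 1, A. Prékopa (ed.), North-Holland, Amsterdam, 1979, 177–192.

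[7] A. V. Dmitruk and N. P. Osmolovskii, 'Local minimum principle for an optimal control problem with a nonregular mixed constraint', arXiv:2202.01707 (2022).

[8] A. Ya. Dubovitskii and A. A. Milyutin, 'Extremum problems in the presence of restrictions', *USSR Comput. Math. Math. Phys.* **5**, no. 3 (1965), 1–80.

[9] D. G. Luenberger, *Optimization by vector space methods*, Wiley, New York, 1969.

[10] B. Mond and M. A. Hanson, 'Duality for variational problems', *J. Math. Anal. Appl.* **18** (1967), 355–364.

[11] R. T. Rockafellar, 'State constraints in convex control problems of Bolza', *SIAM J. Control* **10** (1972), 691–715.

[12] G. J. Zalmai, 'Duality models for some nonclassical problems in the calculus of variations', *Int. J. Math. Math. Sci.* **2003**, no. 66, 4145–4182.
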